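# The error of an optimal superfarthingale on a computable source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe showed that the predictions of an optimal superfarthingale converge to the real probability when that probability has a c.e. density with respect to the forecasts. We ask what happens when it is only a computable measure. We consider independent outcomes with a computable law $\mu$ on a computable metric space, and a constant computable forecast $p$ with $\mu\ll p$. The expected total logarithmic error is bounded if and only if $d\mu/dp$ is $L^1$-computable. Suppose this density is bounded above and away from zero. Then the error after $n$ rounds is, up to $O(\log\log n)$, the Kolmogorov complexity of the first $\log n$ digits of the relative entropy of $\mu$ to $p$. It is $\log n+O(1)$ if and only if the relative entropy is Martin-Löf random. On Cantor space with the uniform forecast, there is such a $\mu$ to which no optimal superfarthingale converges almost surely, even weakly and after normalization.

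## 1 Introduction

Solomonoff [18] proved that an optimal semimeasure predicts every computable measure over a finite alphabet. Its expected total error is finite, and so its predictions converge almost surely. Miyabe [15] extended the convergence to outcomes in a general space, replacing the semimeasure by an optimal superfarthingale.

In that extension the real probability is given by a c.e. farthingale, that is, by a c.e. *density* with respect to the forecasts. Over a finite alphabet a computable measure always has such a density with respect to the uniform forecast. Over a continuum it need not, even when it is absolutely continuous [8].

In this paper we ask whether an optimal superfarthingale still learns a real probability that is only computable as a *measure*, and at what cost. We treat the simplest case. The space is a computable metric space, the forecast is a fixed computable measure $p$, and the outcomes are independent with a computable law $\mu\ll p$. Let $R_n$ be the expected total logarithmic error in the first $n$ rounds.

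Theorem 1 says that $R_n$ is bounded exactly when $d\mu/dp$ is $L^1$-computable. The domination of the real probability used in [15] is available in exactly the same case.

Theorems 2 and 3 determine the growth of $R_n$ when the density is bounded above and away from zero. The growth is governed by a single real number, the relative entropy $D$ of $\mu$ to $p$:
$$R_n=K(D{\restriction}\lfloor\log n\rfloor)+O(\log\log n).$$
Moreover $R_n=\log n+O(1)$ if $D$ is Martin-Löf random, and $\log n-R_n\to\infty$ otherwise.

Logarithmic errors are familiar as the cost of an unknown parameter [4, 16, 19], and their connection with the complexity of its digits appears in Vovk's work on the Bernoulli model [20]. Here the source is computable and has no unknown parameter. What has to be paid for is knowing how finely to look at the outcomes. Our upper bounds mix finite quantizations, as Ryabko does [17], and are of the type introduced by Barron and Cover [1]. The main new point is that no c.e. strategy does substantially better.

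Theorem 4 says that almost-sure convergence itself can fail. One computable measure on Cantor space, with density between $1/2$ and $3/2$, defeats every optimal superfarthingale with positive probability. The non-convergence theorems of Hutter and Muchnik [9] and of Lattimore and Hutter [12] concern a null set of Martin-Löf random sequences. The negative results in [2, 13] concern selected bits of sequences that need not be drawn from a computable law. Our proof borrows two devices: a bet that follows the approximation of a left-c.e. random real [9], and the hiding of c.e. information in fine oscillations of a density [8].

In Section 3 we characterize bounded error. In Section 4 we compute the growth of the error, and in Section 5 we construct the counterexample to convergence.

## 2 Preliminaries

Logarithms are to base 2. A function with values in $[0,\infty]$ is *c.e.* if it is lower semicomputable. Unspecified constants may depend on the measures and on the superfarthingale.

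### 2.1 Algorithmic randomness

We refer to [5]. Prefix-free complexity is denoted by $K$, and $r{\restriction}j$ is the string of the first $j$ binary digits of the fractional part of a real $r$.

A real $r$ is not Martin-Löf random iff it lies in uniformly c.e. open sets $O_y$, $y=1,2,\dots$, of measure $O(1/y)$. Equivalently, $\psi(r)=\infty$ for some integrable c.e. function $\psi$. There is a left-c.e. Martin-Löf random real $\Omega\in(0,1)$.

### 2.2 Computable measures

Let $X$ be a computable metric space. Let $p$ and $\mu$ be computable probability measures on $X$ with $\mu\ll p$, and put $f=d\mu/dp$. We use the following facts from [6, 7].

- A c.e. function is the supremum of a computable increasing sequence of computable functions with computable bounds.
- The integral of such a bounded function is computable from the measure and from any parameters.
- There is a computable sequence of open balls $B_1,B_2,\dots$ with $p$-null spheres such that every c.e. open set is, uniformly, a c.e. union of these balls.

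A *$k$-cell* is a set $A_1\cap\dots\cap A_k$, where $A_i$ is either $B_i$ or the complement of the corresponding closed ball. The $k$-cells are disjoint c.e. open sets covering almost all of $X$, so their $p$- and $\mu$-measures are computable.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $B_1,\dots,B_k$. Put $f_k=\mu(A)/p(A)$ on each $k$-cell $A$ with $\mu(A)>0$, and $f_k=0$ elsewhere. Then $f_k$ is a c.e. version of the conditional expectation $E_p(f\mid\mathcal F_k)$, and $f_k\to f$ in $L^1(p)$.

A *step function* is a non-negative rational combination of indicators of $k$-cells, for some $k$. We say that $f$ is *$L^1$-computable* if there is a computable sequence of step functions $s_i$ with $\|s_i-f\|_1\le2^{-i}$. The $f_k$ are uniformly $L^1$-computable.

### 2.3 Superfarthingales and their predictions

A non-negative *superfarthingale* [3, 15] is a function $V$ of finite sequences $\pi=(p_1,x_1,\dots,p_n,x_n)$ of forecasts (probability measures on $X$) and outcomes, such that
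$$\int V(\pi,q,y)\,dq(y)\le V(\pi)\quad\text{for all }\pi,q.$$
We require the value $1$ at the empty sequence. A c.e. superfarthingale is *optimal* if it dominates every c.e. superfarthingale up to a constant factor. One exists over every $\mathrm{SCT}_3$ space [15, Theorem 5], and in particular over $X$.

Fix any optimal $V$. For $x=(x_1,x_2,\dots)$ put
$$V_n=V(p,x_1,\dots,p,x_n),\qquad L_n=\prod_{i\le n}f(x_i),\qquad L_n^k=\prod_{i\le n}f_k(x_i).$$
As in [15], the $n$-th *prediction* is the measure
$$\nu_n(A)=\frac1{V_{n-1}}\int_A V_n(x_1,\dots,x_{n-1},y)\,dp(y),$$
whose total mass is at most $1$. Unless another measure is named, probabilities and the expectation $E$ refer to $\mu^\infty$.

**Definition 1 (total error).** $R_n=E\log(L_n/V_n)$.

By the chain rule, $R_n$ is the sum over $i\le n$ of the expected Kullback–Leibler divergences of $\mu$ from $\nu_i$. So $R_n$ is non-negative and non-decreasing. It bounds $\sum_{i\le n}Eh_i$, where $h_i=\int(\sqrt f-\sqrt{d\nu_i/dp})^2dp$ is the Hellinger error of [15].

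A *c.e. supermartingale* is a uniformly c.e. sequence $U_n:X^n\to[0,\infty]$ with $U_0<\infty$ and $\int U_{n+1}(x,y)\,dp(y)\le U_n(x)$ for all $x$. The next lemma is the usual trimming argument [7, 15].

**Lemma 1.** *For every c.e. supermartingale $U$ there is $c>0$ with $V_n\ge cU_n$ for all $n$. In particular, $V_n$ is bounded below by a positive constant.*

*Proof.* Replace $U_n$ by a small rational multiple of $U_n+2^{-n}$. Then $U_0\le1$, and the supermartingale inequality is strict wherever its right side is finite. Write $U_n=\sup_s g_{n,s}$ with bounded computable $g_{n,s}\ge0$ increasing in $s$.

Let $V'$ be $1$ at the empty sequence. If $\pi$ has outcomes $x\in X^{n-1}$, put
$$V'(\pi,q,y)=\sup\Big\{g_{n,s}(x,y):\int g_{n,s}(x,z)\,dq(z)<V'(\pi)\Big\},$$
where $\sup\emptyset=0$. Then $V'$ is c.e., and it is a superfarthingale by monotone convergence. When all forecasts are $p$, induction on $n$ shows that every $s$ is admitted, so $V'\ge U$ there. Now use the optimality of $V$. □

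### 2.4 Coarsening a density

**Lemma 2.** *Let $g$ be a probability density on a probability space and $\mathcal G$ a sub-$\sigma$-algebra. Put $g'=E(g\mid\mathcal G)$ and $\gamma=\|E(\sqrt g\mid\mathcal G)\|_2$, with conditional expectations taken in that space.*

1. *If $U\ge0$ is $\mathcal G^{\otimes n}$-measurable, then $\int\sqrt{U\,g^{\otimes n}}\le\gamma^n(\int U)^{1/2}$.*
2. *$\|\sqrt g-\sqrt{g'}\|_2^2\le2(1-\gamma^2)$.*
3. *Suppose $0<a\le g\le1/a$, and let $\Delta=\int g\log g-\int g'\log g'$. Then $\int(g-g')^2/g'\le C\Delta$ and $\gamma\le2^{-c\Delta}$, where $c,C>0$ depend only on $a$.*

*Proof.* For (1), condition on $\mathcal G^{\otimes n}$ and apply the Cauchy–Schwarz inequality.

For (2), note that $\sqrt{g'}\ge E(\sqrt g\mid\mathcal G)$, so $\int\sqrt{gg'}\ge\gamma^2$.

For (3), we have $\Delta=\int g\log(g/g')$, and the standard comparisons of divergences give
$$\|\sqrt g-\sqrt{g'}\|_2^2\le\Delta\ln2\le\int\frac{(g-g')^2}{g'}\le\frac4{a^2}\|\sqrt g-\sqrt{g'}\|_2^2 .$$
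Combine this with (2) and $\gamma\le e^{-(1-\gamma^2)/2}$. □

## 3 Bounded error

In this section $f$ is an arbitrary density. Lemma 3 is also used in the next section.

### 3.1 A lower bound

The function $V_n$ is the supremum of a c.e. family of rational multiples of indicators of products of the balls $B_i$. Let $V_{n,k}$ be the maximum of those that are enumerated within $k$ steps and involve only $B_1,\dots,B_k$. Put
$$v_n=\int V_n\,dp^n,\qquad v_{n,k}=\int V_{n,k}\,dp^n,\qquad \gamma_k=\|E_p(\sqrt f\mid\mathcal F_k)\|_2,$$
$$A_n=E\sqrt{V_n/L_n}=\int\sqrt{V_nL_n}\,dp^n .$$
The $v_{n,k}$ are uniformly computable and increase to $v_n\le1$. The sequence $v_n$ is non-increasing.

**Lemma 3.** *For all $n,k$ we have $R_n\ge-2\log A_n$ and $A_n\le\sqrt{v_n-v_{n,k}}+\gamma_k^n$.*

*Proof.* The first inequality is Jensen's. For the second, use $\sqrt{V_n}\le\sqrt{V_n-V_{n,k}}+\sqrt{V_{n,k}}$. Apply the Cauchy–Schwarz inequality to the first term and Lemma 2(1) to the second. □

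### 3.2 Characterization of bounded error

**Theorem 1.** *The following are equivalent.*

1. *$f$ is $L^1$-computable.*
2. *There is $c>0$ such that $V_n\ge cL_n$ almost everywhere, for all $n$.*
3. *$\sup_nR_n<\infty$.*
4. *$\inf_nV_n/L_n>0$ with positive probability.*

*Proof.* Assume (1), with step functions $s_i$. The functions $g_n=s_n+\sum_{i\ge n}|s_{i+1}-s_i|$, with each summand written as a step function, are uniformly c.e. They satisfy $g_n\ge f$ almost everywhere and $\int g_n\,dp\le1+2^{2-n}$. Lemma 1, applied to $\prod_{i\le n}g_i(x_i)/(1+2^{2-i})$, gives (2).

Clearly (2) implies (3) and (4).

Each of (3) and (4) gives $\delta>0$ with $A_n\ge\delta$ for all $n$. Fix a rational $r<\lim_nv_n$ such that $v_n-r\le\delta^2/4$ for all large $n$. From $n$ compute $k=k(n)$ with $v_{n,k}>r$. For large $n$, Lemma 3 gives $\gamma_k^n\ge\delta/2$, so $1-\gamma_k^2=O(1/n)$. By Lemma 2(2),
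$$\|f-f_{k(n)}\|_1\le2\|\sqrt f-\sqrt{f_{k(n)}}\|_2=O(n^{-1/2}).$$
This proves (1). □

## 4 Growth of the error

Throughout this section we assume $a\le f\le1/a$ for some $a>0$.

### 4.1 Relative entropy

Put $D=\int f\log f\,dp$ and $D_k=\int f_k\log f_k\,dp$. The contribution of a cell $A$ to $D_k$ is $O(p(A))$, so $D_k$ is uniformly computable although some cells may be null. The $D_k$ increase to $D$, so $D$ is left-c.e. Also
$$E\log(L_n/L_n^k)=n(D-D_k).\tag{1}$$

**Example 1.** Write a point of Cantor space as $(b,u,y)\in\{0,1\}\times2^\omega\times2^\omega$, where $b$ is its first digit. Let $p$ be the uniform measure $\lambda$. We read $u$ as a real, and dyadic intervals as clopen sets.

Let $0=\alpha_0\le\alpha_1\le\cdots$ be a computable sequence of dyadic rationals with limit $\alpha<1$. Define
$$f(b,u,y)=\begin{cases}1+\tfrac12(-1)^{y(s)}&\text{if }\alpha_s\le u<\alpha_{s+1},\\ 1&\text{otherwise.}\end{cases}$$
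If a cylinder mentions no $y(s)$ with $s\ge m$, its $\mu$-measure is unchanged when $f$ is replaced by $1$ on $u\ge\alpha_m$. Hence $\mu$ is computable.

Here $D=\kappa\alpha$, where $\kappa=\frac34\log3-1>0$. So every left-c.e. real in $[0,\kappa)$ occurs as $D$.

### 4.2 Error and complexity

**Theorem 2.** *Assume $a\le f\le1/a$. For $n\ge4$ and $j=\lfloor\log n\rfloor$,*
$$R_n=K(D{\restriction}j)+O(\log j).$$
*Moreover, almost surely $\log(L_n/V_n)=K(D{\restriction}j)+O(\log j)$, where the constant also depends on the outcomes.*

*Proof. Upper bounds.* Lemma 1, applied to $\sum_k2^{-K(k)}L_n^k$, gives
$$\log(L_n/V_n)\le K(k)+\log(L_n/L_n^k)+O(1)$$
for all $n$ and $k$. From $D{\restriction}j$ and the integer part of $D$ we can find $k$ with $D-D_k<2^{1-j}$. This $k$ has $K(k)\le K(D{\restriction}j)+O(1)$. By (1),
$$R_n\le K(D{\restriction}j)+O(1)\qquad(n<2^{j+1}).\tag{2}$$

For the same $k$, the sequence $L_n/L_n^k$ is a submartingale with mean $(1+\int(f-f_k)^2/f_k\,dp)^n$. By Lemma 2(3), this mean is bounded for $n\le2^{j+1}$, independently of $j$. By Doob's inequality, $\max_{n\le2^{j+1}}L_n/L_n^k>j^2$ has probability $O(j^{-2})$. The Borel–Cantelli lemma gives the almost-sure upper bound.

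*Lower bounds.* Let $N=2^j$ and $l=\lceil-2\log A_N\rceil+2$, so that $2^{-l/2}\le A_N/2$. By Lemma 3 and (2), $l=O(j)$.

Choose the integer $0\le i<2^l$ with $i2^{-l}<v_N\le(i+1)2^{-l}$. From $j,l,i$ we can compute $k$ with $v_{N,k}>i2^{-l}$. Lemmas 2(3) and 3 give
$$2^{-cN(D-D_k)}\ge\gamma_k^N\ge A_N-2^{-l/2}\ge2^{-l/2}.$$
Thus $D-D_k=O(j2^{-j})$, and $O(\log j)$ further bits determine $D{\restriction}j$. Since $i$ takes $l$ bits to write,
$$K(D{\restriction}j)\le l+O(\log j)\le-2\log A_N+O(\log j).$$

The bound on $R_n$ follows from $R_n\ge R_N\ge-2\log A_N$. Finally, $\sqrt{V_n/L_n}$ is a non-negative supermartingale. So its supremum over $n\ge N$ exceeds $j^2A_N$ with probability at most $j^{-2}$. The Borel–Cantelli lemma completes the proof. □

In particular, the lower and upper limits of $R_n/\log n$ are the effective Hausdorff and packing dimensions of $D$.

### 4.3 Random relative entropy

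At the top of the scale the error can be determined up to a constant.

**Theorem 3.** *Assume $a\le f\le1/a$. If $D$ is Martin-Löf random, then $R_n=\log n+O(1)$. Otherwise $\log n-R_n\to\infty$.*

If $D$ is computable, we can compute $k$ making $D-D_k$ as small as desired. Then $f$ is $L^1$-computable by the inequalities in the proof of Lemma 2(3), and $R_n$ is bounded. So assume that $D$ is not computable. Passing to a computable subsequence of the $\mathcal F_k$, we may assume $0=D_0<D_1<\cdots$.

We interpolate between the $f_k$ on $X\times[0,1]$, equipped with the product of $p$ and Lebesgue measure. Let $\tau=(1-\theta)D_k+\theta D_{k+1}$ with $0\le\theta<1$. Let $\mathcal G_\tau$ be generated by the second coordinate, by $\mathcal F_k$, and by the sets $A\times[0,\theta)$ with $A\in\mathcal F_{k+1}$. These $\sigma$-algebras increase with $\tau\in[0,D)$.

The conditional expectation $g_\tau$ of $f$ given $\mathcal G_\tau$ equals $f_{k+1}$ on $X\times[0,\theta)$ and $f_k$ elsewhere. Hence $\int g_\tau\log g_\tau=\tau$. Let $P_\tau$ and $E_\tau$ refer to independent outcomes with density $g_\tau$, and put
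$$G_n^\tau=g_\tau^{\otimes n},\qquad M_n=\int_0^DG_n^\tau\,d\tau .$$

**Lemma 4.** *There is $C$ such that $E_\tau\log(M_n/G_n^\tau)\le C-\log n$ for all $\tau\in[0,D)$ and $n\ge1$.*

*Proof.* Cut $[0,D)$ at the points $\tau\pm i/n$, $i\ge0$. Let $J$ be a piece at distance $i/n$ from $\tau$, let $\tau'$ be its endpoint nearest to $\tau$, and put $M_J=\int_JG_n^t\,dt$. We claim that
$$\int\sqrt{M_JG_n^\tau}\le n^{-1/2}2^{-ci}.$$

If $J$ lies to the left of $\tau$, then $M_J$ is $\mathcal G_{\tau'}^{\otimes n}$-measurable and has integral at most $1/n$. Apply Lemma 2(1) and (3) to $g_\tau$ and $\mathcal G_{\tau'}$, with $\Delta=i/n$.

If $J$ lies to the right, the conditional expectation of $M_J$ given $\mathcal G_{\tau'}^{\otimes n}$ is $|J|G_n^{\tau'}$. By Jensen's inequality the integral is at most $n^{-1/2}\int\sqrt{G_n^{\tau'}G_n^\tau}$. Apply Lemma 2(1) and (3) to $g_{\tau'}$ and $\mathcal G_\tau$.

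Summing over the pieces gives $E_\tau\sqrt{M_n/G_n^\tau}=O(n^{-1/2})$. The lemma follows by Jensen's inequality. □

*Proof of Theorem 3.* Let $\psi\ge0$ be an integrable c.e. function on the reals. Apply Lemma 1 to
$$U_n=\sum_{k\ge1}\Big(\int_{D_{k-1}}^{D_k}\psi\Big)L_n^k .$$
For $n>1/D$, the terms with $D_k>D-1/n$ have total weight at least $\int_{D-1/n}^D\psi$. By (1) and the concavity of the logarithm,
$$R_n\le-\log\int_{D-1/n}^D\psi+O(1).$$
Taking $\psi=1_{(0,D)}$ gives $R_n\le\log n+O(1)$. If $D$ is not random, take $\psi$ with $\psi(D)=\infty$. Lower semicontinuity gives $n\int_{D-1/n}^D\psi\to\infty$, so $\log n-R_n\to\infty$.

It remains to show that $D$ is not random when $\sup_n(\log n-R_n)=\infty$. For $0<\tau<D$ define
$$q(\tau)=\sup_{n\ge1}\big(\log n+E_\tau\log V_n-n\tau\big).$$

We first bound $q$. The finite measure $Q=\int_0^DP_\tau\,d\tau$ has densities $M_n$. So $V_n/M_n$ is a $Q$-supermartingale whose initial value has integral $1$. Hence $Z=\sup_nV_n/M_n$ satisfies $Q(Z>y)\le1/y$, and $\int\log^+Z\,dQ<\infty$. Since $E_\tau\log G_n^\tau=n\tau$, Lemma 4 gives
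$$q(\tau)\le E_\tau\log^+Z+C.$$
The right side is integrable in $\tau$. So $O_y=\{\tau\in(0,D):q(\tau)>y\}$ has measure $O(1/y)$.

Under $P_\tau$ the $X$-components have density $(1-\theta)f_k+\theta f_{k+1}$, and their law is computable from $\tau\in(0,D)$. As $\log V_n$ is lower semicomputable and bounded below, the sets $O_y$ are uniformly c.e. open.

As $\tau\uparrow D$, this density tends to $f$ in $L^1$. Hence $\liminf_{\tau\uparrow D}E_\tau\log V_n\ge nD-R_n$ for each $n$. By our assumption $q(\tau)\to\infty$, so every $O_y$ contains an interval with right endpoint $D$.

Finally we stretch intervals, in the manner of Kučera and Slaman [11]. Let $O'_y$ be the union of the intervals $(r,2r'-r)$ over all rational intervals $[r,r']\subseteq O_y$. The sets $O'_y$ are uniformly c.e. open, have at most twice the measure of $O_y$, and all contain $D$. Hence $D$ is not Martin-Löf random. □

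## 5 Failure of convergence

Theorem 3 shows that, for densities bounded above and away from zero, the average of $Eh_1,\dots,Eh_n$ is $O(n^{-1}\log n)$. We now show that this cannot be improved to almost-sure convergence. Let $X$ be Cantor space as in Example 1, let $p=\lambda$, and let $H=\{b=0\}$.

**Theorem 4.** *There is a computable measure $\mu$ on Cantor space, with $1/2\le d\mu/d\lambda\le3/2$ and $\mu(H)=1/2$, that has the following property. For every optimal superfarthingale and every $\varepsilon>0$, with positive $\mu^\infty$-probability,*
$$\nu_n(H)\le\varepsilon\,\nu_n(X\setminus H)\quad\text{for infinitely many }n.$$

Since $H$ is clopen, on this event neither $\nu_n$ nor $\nu_n/\nu_n(X)$ converges weakly to $\mu$ when $\varepsilon<1$.

The idea is as follows. We divide our capital among the possible next digits of $\Omega$. A share is bet on $H$ only after the approximation of $\Omega$ reaches its digit. When the true digit is $0$, almost nothing is bet on $H$. If $V$ covers this gap, we move the waiting shares off $H$, and its stake is wasted. It can afford this only finitely often along $\Omega$.

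### 5.1 The source

We use factorial expansions $\sum_{j\ge1}d_jw_j$, where $w_j=1/(j+1)!$ and $0\le d_j\le j$. In this section strings consist of such digits, and $0.\sigma$ is the value of the string $\sigma$. The notation ${\restriction}\,j$ now refers to the first $j$ factorial digits.

Let $0=\Omega_0<\Omega_1<\cdots$ be a computable sequence of rationals converging to $\Omega$, written with terminating expansions. A string $\sigma$ is *reached* if $0.\sigma<\Omega$. This is a c.e. property.

Put $t_0=0$ and $\delta_1=1/2$. Given $\delta_j$, computably choose an integer $\ell_j$ with
$$\eta_j:=64/(\ell_j\delta_j^2)\le2^{-j-2}/j,$$
and put $t_j=t_{j-1}+\ell_j+1$. Then choose a power of two $\delta_{j+1}$ with $(j+1)\delta_{j+1}\le\min(\delta_j/4,\,2^{-j-1}/t_j)$. It follows that
$$\sum_jj\eta_j\le\frac14,\qquad\sum_{l>j}l\delta_l\le\min\Big(\frac{\delta_j}2,\frac{2^{-j}}{t_j}\Big).\tag{3}$$
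The $\ell_j$ rounds $i$ with $t_{j-1}<i<t_j$ form *block $j$*.

For a digit sequence put $e(d_1d_2\cdots)=\sum d_j\delta_j$. By (3), $e$ preserves the lexicographic order. Let $f$ and $\mu$ be given by Example 1 with $\alpha_s=e(\Omega_s)$. They do not depend on $V$.

For a reached string $\sigma$, let $f_\sigma$ equal $f$ on $u<e(\sigma)$ and $1$ elsewhere. It is a probability density, computable from $\sigma$, and does not depend on $b$. By (3),
$$\lambda(f_{\Omega\restriction j}\ne f)\le2^{-j}/t_j.\tag{4}$$

Write the outcomes as $x_i=(b_i,u_i,y_i)$. Let $\rho$ be a reached string of length $j$ whose last digit is not $0$. Let $s(\rho)$ be the stage $s$ with $\Omega_s<0.\rho\le\Omega_{s+1}$. By (3),
$$I_\rho=[e(\rho)-\delta_j/2,\ e(\rho))\subseteq[\alpha_{s(\rho)},\alpha_{s(\rho)+1}).$$
Define the event
$$E_\rho=\Big\{\sum_{i\text{ in block }j}1_{I_\rho}(u_i)\,(-1)^{y_i(s(\rho))}>\ell_j\delta_j/8\Big\}.$$
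Each summand has mean $\delta_j/4$ under $f_\rho$. So Chebyshev's inequality gives the following.

- **(E1)** If the outcomes in block $j$ are independent with density $f_\rho$, then $E_\rho$ has probability at least $1-\eta_j$.
- **(E2)** Under $\lambda^\infty$, given all digits other than the $y_i(s(\rho))$, the event $E_\rho$ has probability at most $\eta_j$.

For a reached string $\sigma$, let $F_\sigma$ be the intersection of the $E_\rho$ over the prefixes $\rho\preceq\sigma$ whose last digit is not $0$.

### 5.2 Marking strings

Fix an optimal $V$. Take computable rational-valued approximations $V_{n,s}\uparrow V_n$ such that $V_{n,s}$ depends on finitely many digits, and on no $y_i(r)$ with $r\ge s$.

For each $m\ge1$ we enumerate a set of *marked* strings. Let $W_m(\rho)$ be the sum of $w_{|\sigma|}$ over the marked strings $\sigma\succeq\rho$. For a reached string $\sigma=d_1\cdots d_j$ put
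$$T_\sigma=\{b_{t_l}=1\text{ for every }l<j\text{ such that }\sigma{\restriction}l\text{ is marked and }d_{l+1}>0\},$$
$$C_\sigma=F_\sigma\cap T_\sigma\cap\{b_{t_j}=0\}.$$

At stage $s$, consider $\sigma=\Omega_s{\restriction}j$ for each $j$ with $4^m\le j\le s$ in turn. Mark $\sigma$ if it is not yet marked and the following conditions hold.

- **(M1)** $\Omega_s{\restriction}(j+1)=\sigma0$.
- **(M2)** $\int_{C_\sigma}V_{t_j,s}\,d\lambda^{t_j}>2^{-m}w_j$.
- **(M3)** After $\sigma$ is marked, $W_m(\rho0)\le w_{|\rho|}$ still holds for every $\rho$ with $|\rho|\ge4^m$.

By (M1), all marks that affect $T_\sigma$ are made before the first stage with $\Omega_s\ge0.\sigma$. So $T_\sigma$ is computable from the reached string $\sigma$, and the construction is effective uniformly in $m$.

**Lemma 5.** *The sum of $w_{|\sigma|}$ over all marked strings is at most $2^{m+2}$.*

*Proof.* Define a martingale by $N_0=1$ and
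$$N_{n+1}(x,z)=V_{n+1}(x,z)+N_n(x)-\int V_{n+1}(x,z')\,d\lambda(z').$$
Then $N_n\ge V_n$ almost everywhere. Let $\Pi$ be the probability measure on $X^\infty$ with densities $N_n$.

Suppose that $\sigma$, of length $j$, is marked at stage $s$. A *right sibling* of a string is obtained by increasing its last digit. Let $Y_\sigma$ be $C_\sigma$ minus all $E_\rho$ for which $\rho$ is reached and is a right sibling of a prefix of $\sigma$.

There are at most $l$ such $\rho$ of each length $l\le j$, and each has $s(\rho)\ge s$. On the other hand, the prefixes $\rho$ used in $F_\sigma$ have $s(\rho)<s$. So $1_{C_\sigma}V_{t_j,s}$ depends on no $y_i(r)$ with $r\ge s$. By (E2), (3) and (M2),
$$\Pi(Y_\sigma)\ge\int_{Y_\sigma}V_{t_j,s}\,d\lambda^{t_j}\ge\frac34\int_{C_\sigma}V_{t_j,s}\,d\lambda^{t_j}\ge2^{-m-1}w_j.\tag{5}$$

Let $\sigma'$ be another marked string.

- If $\sigma'$ branches off to the right of $\sigma$ at position $l$, then $Y_{\sigma'}\subseteq E_{\sigma'\restriction l}$, which is disjoint from $Y_\sigma$. The case of branching to the left is symmetric.
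- If $\sigma'\succeq\sigma d$ with $d>0$, then $b_{t_j}=1$ on $Y_{\sigma'}$, while $b_{t_j}=0$ on $Y_\sigma$.

Thus, when $|\sigma'|\ge|\sigma|$, the sets $Y_\sigma$ and $Y_{\sigma'}$ can meet only if $\sigma'\succeq\sigma0$.

Take finitely many marked strings and treat them in order of decreasing length. To each $\sigma$ we assign a measure of mass $2^{-m-2}w_{|\sigma|}$ concentrated on $Y_\sigma$, keeping the sum of the assigned measures below $\Pi$. This is possible by (5). Indeed, by (M3) the measures assigned earlier give $Y_\sigma$ mass at most
$$2^{-m-2}W_m(\sigma0)\le2^{-m-2}w_{|\sigma|}.$$
Since $\Pi$ has mass $1$, the lemma follows. □

**Lemma 6.** *For every sufficiently large $m$, only finitely many prefixes of $\Omega$ are marked, and for infinitely many $j$,*
$$\int_{C_{\Omega\restriction j}}V_{t_j}\,d\lambda^{t_j}\le2^{-m}w_j.\tag{6}$$

*Proof.* A string of length $j$ determines an interval of length $w_j$. By Lemma 5, the sum of the indicators of the marked open intervals is an integrable c.e. function. Since $\Omega$ is random, only finitely many of its prefixes are marked.

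The function $S=\sum_mm^{-2}2^{-m}W_m$ is c.e., is finite at the empty string, and satisfies $S(\sigma)\ge\sum_dS(\sigma d)$. So the reals with a prefix $\sigma$ such that $S(\sigma)>yw_{|\sigma|}$ form, up to rationals, a c.e. open set of measure $O(1/y)$. Hence there is $C$ with
$$W_m(\Omega{\restriction}l)\le Cm^22^mw_l\quad\text{for all }m,l.$$

Let $m$ be so large that $Cm^22^m+1\le4^m$. Marking $\sigma=\Omega{\restriction}j$ changes $W_m(\rho0)$ only if $\rho0\preceq\sigma$. If $l=|\rho|\ge4^m$, the new value is at most
$$(Cm^22^m+1)w_{l+1}\le4^mw_l/(l+2)\le w_l.$$
So (M3) never prevents a prefix of $\Omega$ from being marked.

Next, $\Omega$ has infinitely many zero digits. Indeed $\prod_{j>l}(1-1/(j+1))=0$, so the reals with no zero digit after position $l$ form, up to rationals, an effectively closed null set.

Take $j\ge4^m$ such that digit $j+1$ of $\Omega$ is $0$ and $\Omega{\restriction}j$ is never marked. Conditions (M1) and (M3) hold at all large stages. So (M2) fails at all large stages, which gives (6). □

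### 5.3 The betting strategy

Fix $m$. Let $\sigma$ be a reached string of length $j\ge1$. For $i<t_j$ define a probability density $\varphi_{\sigma,i}$ as follows. If $t_{l-1}<i\le t_l$, it is $f_{\sigma\restriction l}$, except that it is $2b\,f_{\sigma\restriction l}$ when $i=t_l$ and $T_\sigma$ requires $b_{t_l}=1$. Put
$$\Phi_{\sigma,n}=\prod_{i\le n}\varphi_{\sigma,i}(x_i)\qquad(n<t_j).$$
These factors agree for a string and its reached extensions. For a child $\sigma d$ that is not reached, put
$$\Phi_{\sigma d,t_j}=\Phi_{\sigma,t_j-1}\cdot b_{t_j}f_\sigma(x_{t_j}).$$

Define $U_0^m=1$ and, with $\sigma$ ranging over the reached strings of length $j$,
$$U_n^m=w_j\sum_\sigma\Phi_{\sigma,n}\quad(t_{j-1}<n<t_j),\qquad U_{t_j}^m=w_{j+1}\sum_\sigma\sum_{d=0}^{j+1}\Phi_{\sigma d,t_j}.$$

Every factor has integral at most $1$, and $(j+2)w_{j+1}=w_j$. So $U^m$ is a supermartingale. It is c.e. uniformly in $m$: when a child $\sigma d$ is found to be reached, its factor at time $t_j$ rises from $bf_\sigma$ to either $f_\sigma$ or $2bf_\sigma$.

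Apply Lemma 1 to $\sum_mm^{-2}U^m$. We obtain $c>0$, independent of $m$, such that for every reached $\sigma$ of length $j$,
$$V_{t_j}\ge c\,m^{-2}w_j\,\Phi_{\sigma,t_j-1}\cdot b_{t_j}f_\sigma(x_{t_j}).\tag{7}$$

*Proof of Theorem 4.* Choose $m$ so large that Lemma 6 applies and $8m^22^{-m}/c\le\varepsilon$. Let $P$ be the product measure whose $i$-th factor has density $\varphi_{\Omega\restriction j,i}$, for any $j$ with $t_j>i$.

Each factor is absolutely continuous with respect to $\mu$. By Lemma 6, only finitely many factors contain the multiplier $2b$. By (4), the squared Hellinger distances from the factors to $\mu$ are therefore summable. Kakutani's theorem [10] states that these two conditions imply $P\ll\mu^\infty$.

Let $j$ satisfy (6), and put $\sigma=\Omega{\restriction}j$ and $\Phi=\Phi_{\sigma,t_j-1}$. Thus $\Phi$ is the density of the first $t_j-1$ outcomes under $P$. We have $P(T_\sigma)=1$, and $P(F_\sigma)\ge3/4$ by (E1) and (3). For $x\in X^{t_j-1}$ put
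$$a_0(x)=\int_HV_{t_j}(x,z)\,d\lambda(z),\qquad a_1(x)=\int_{X\setminus H}V_{t_j}(x,z)\,d\lambda(z).$$

By (6) and Markov's inequality,
$$P\big(F_\sigma\cap\{a_0>4\cdot2^{-m}w_j\Phi\}\big)\le1/4.$$
By (7), $a_1\ge c\,m^{-2}w_j\Phi/2$. So with $P$-probability at least $1/2$,
$$a_0\le(8m^22^{-m}/c)\,a_1\le\varepsilon a_1,$$
which means $\nu_{t_j}(H)\le\varepsilon\,\nu_{t_j}(X\setminus H)$.

There are infinitely many such $j$. By the reverse Fatou lemma, the inequality holds infinitely often with $P$-probability at least $1/2$. Since $P\ll\mu^\infty$, this event has positive $\mu^\infty$-probability. □

The failure is compatible with a very small total error. The same strategy with no marks, together with (4), gives $R_n\le\log((j+1)!)+O(1)$ for $n<t_j$. The blocks may be made as long as we like. So for any computable, non-decreasing, unbounded function $r$, the measure in Theorem 4 can be chosen with $R_n\le r(n)+O(1)$.

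We do not know whether one source can make every optimal superfarthingale fail with probability one. Nor do we know whether, under the assumptions of Theorem 3, the predictions converge almost surely when $D$ is Martin-Löf random.
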